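# Minimax bias and variance over all estimators in normal nonparametric regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at $n\ge3$ distinct points of $[0,1]$, with independent $N(0,\sigma^2)$ errors. Normality is used throughout. The function $g$ lies in the Sobolev class $W_C=\{g:\int_0^1|g''|^2\le C\}$, $C>0$. Let $y$ and $\theta$ be the coordinates of $(Y_i)$ and $(g(t_i))$ in the orthonormal basis of Demmler and Reinsch [5]. Then $y\sim N(\theta,\sigma^2I)$, and $\theta$ ranges over the ellipsoid

$$\sum\omega_i\theta_i^2\le C,\qquad 0=\omega_1=\omega_2<\omega_3\le\dots\le\omega_n .$$

No other property of splines is needed. An *estimator* is any measurable function of $y$ with finite second moments on the parameter set.

Speckman [13] found the minimax linear estimators of $g$, and Buckley, Eagleson and Silverman [3] found the minimax estimators of $\sigma^2$ in a class of non-negative quadratic forms. Fujioka [7] made both solutions explicit for every $n$ and every $r=C/\sigma^2$. His criteria $J$ (Theorem 1 of [7]) and $K$ (Theorem 3 of [7]) each consist of a maximum squared bias and a variance term that does not depend on $g$. We extend them to arbitrary estimators by maximizing the two terms separately, and we remove the restrictions to linear and quadratic forms. For general estimators these criteria differ from the maximum mean squared error, and we make no optimality claim for the latter.

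For estimating $g$, Pinsker [12] proved that linear estimators are asymptotically minimax in mean squared error, and Allard [1] bounded the remainder. These results identify one point of the curve relating maximum bias to maximum variance. Derumigny and Schmidt-Hieber [6] obtained the order of that curve in the white noise model, without the sharp constant. Section 2 determines the whole curve, for every $n$ and every design, to within $13/9$ of the variance of a single coordinate.

For estimating $\sigma^2$, Section 3 gives results with no remainder. The estimator in Theorem 3 of [7] is the unique minimizer of the extended $K$ among all estimators that are unbiased at $g=0$. We also find the unique minimizer without this condition. No other estimator obeying the same bounds on its mean has an ordinary variance that is everywhere as small. The closest exact result known to us is that of Low [11], which concerns linear functionals with known noise level.

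Section 4 gives the expansions that follow when $\omega_j=\rho n^{-1}j^4$.

Our use of information inequalities as differential inequalities for the mean follows Hodges and Lehmann [10] and Brown and Low [2]. Section 2 starts from the normal prior of [12] and uses matrix weights as in Gill and Levit [8].

## 2. Bias and variance for estimating $g$

Fix $C$ and $\sigma^2$. For an estimator $\hat\theta$ put

$$B(\hat\theta)=n^{-1}\sup_{g\in W_C}|E\hat\theta-\theta|^2,\qquad V(\hat\theta)=n^{-1}\sup_{g\in W_C}E|\hat\theta-E\hat\theta|^2 .$$

For a linear estimator, $B+V$ is the criterion $J$ of [7]. The next theorem shows that every member of Speckman's family is nearly optimal at its own level of bias.

**THEOREM 1.** *Let $\gamma>0$ and $a_i=\{1-(\gamma\omega_i)^{1/2}\}_+$. Every estimator with $B(\hat\theta)\le\gamma C/n$ satisfies*

$$V(\hat\theta)\ge\frac{\sigma^2}{n}\Big(\sum_{i=1}^na_i^2-\frac{13}{9}\Big).$$

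*The linear estimator $(a_iy_i)$ has $B\le\gamma C/n$ and $V=n^{-1}\sigma^2\sum a_i^2$.*

**PROOF.** The last assertion follows from $(1-a_i)^2\le\gamma\omega_i$. For matrices we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm.

The function $h(\theta)=\theta-E_\theta\hat\theta$ is smooth. On the ellipsoid, the hypothesis and the Cramér–Rao inequality give

$$|h|\le b:=(\gamma C)^{1/2},\qquad \|I-\nabla h\|^2\le nV/\sigma^2 . \tag{2.1}$$

Replace $\omega_1,\omega_2$ by small positive numbers. This shrinks the ellipsoid, and we let these numbers tend to zero at the end. Set $\theta_i=0$ when $\gamma\omega_i\ge1$, and discard the corresponding components of $h$. Then (2.1) holds in $d\ge2$ coordinates, each with $e_i:=1-a_i\in(0,1)$. With $A=\operatorname{diag}(a_i)$ and $\Gamma=I-A$, the ellipsoid is $\{|\Gamma\theta|\le b\}$.

We use $h$ only on the boundary. For $x\ne0$ put

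$$\theta(x)=bx/|\Gamma x|,\qquad H(x)=b^{-1}|\Gamma x|\,h(\theta(x)).$$

Then $|H(x)|\le|\Gamma x|$, and $\nabla H(x)$ agrees with $(\nabla h)(\theta(x))$ on vectors orthogonal to $\Gamma^2x$.

Let $x_i=(a_i/e_i)^{1/2}\zeta_i$, where the $\zeta_i$ are independent standard normal variables. Define

$$\mu_i=a_ie_i^2,\qquad p_i=a_i^2e_i^3,\qquad M=\operatorname{diag}(\mu_i),\qquad k=Mx,$$

$$G=k^T\Gamma^2x=\sum p_i\zeta_i^2,\qquad \pi_i=p_i\zeta_i^2/G .$$

A bar denotes an average with the weights $\pi_i$. Thus $|k|^2=\bar aG$, $k^T\Gamma^2k=\bar\mu G$ and $\bar a+\bar e=1$. The symmetric matrix

$$P=A-kk^T/G$$

satisfies $P\Gamma^2x=0$, so that $\langle P,\nabla H\rangle=\langle P,(\nabla h)(\theta(x))\rangle$. Since $\|X\|^2\ge2\langle P,X\rangle-\|P\|^2$ for every matrix $X$, (2.1) gives

$$nV/\sigma^2\ge2\langle P,I-\nabla H\rangle-\|P\|^2 . \tag{2.2}$$

We average (2.2) under $E_*\psi=E(G^{1/2}\psi)/EG^{1/2}$. If $\varphi$ is the density of $x$ and divergences are taken row by row, then

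$$P\nabla\log\varphi=-\Gamma x+\frac kG\sum\mu_i\zeta_i^2,\qquad P\nabla\log G^{1/2}=\frac{Mk-\bar\mu k}{G},$$

$$\operatorname{div}P=\frac{2\bar\mu k-Mk-k\operatorname{tr}M}{G}.$$

These three vectors add up to $-S$, where

$$S=\Gamma x-sk/G,\qquad s=\sum\mu_i(\zeta_i^2-1)+\bar\mu .$$

Integration by parts therefore gives $E_*\langle P,\nabla Z\rangle=E_*Z^TS$ for $Z=H$ and for $Z=\Gamma x$. There is no boundary term at the origin, because $G^{1/2}PZ=O(|x|^2)$. Moreover

$$2H^TS\le|\Gamma x|^2+|S|^2=|S-\Gamma x|^2+2(\Gamma x)^TS .$$

Hence (2.2) yields

$$nV/\sigma^2\ge E_*\{2\langle P,A\rangle-\|P\|^2-|S-\Gamma x|^2\}=\sum a_i^2-\Lambda, \tag{2.3}$$

where

$$\Lambda=E_*\{\|P-A\|^2+|S-\Gamma x|^2\}=E_*\{\bar a^2+\bar as^2/G\}.$$

It remains to bound $\Lambda$. Write $E'\psi=E_*(\psi/G)$. This is integration against a finite measure, since $d\ge2$. Let $L=\sum\mu_i\zeta_i\,\partial/\partial\zeta_i$. Because $LG=2\bar\mu G$, integration by parts gives $E'(L\psi)=E'(s\psi)$. We apply this to $\psi=\bar as$ and $\psi=L\bar a$. The vector fields concerned are bounded near the origin, so again no boundary term arises.

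Put $v=\sum\pi_i(\mu_i-\bar\mu)^2$. From $L\pi_i=2(\mu_i-\bar\mu)\pi_i$ and $\mu_i^2=e_ip_i$ we obtain

$$Ls=2\bar eG+2v,\qquad L^2\bar a=4\sum a_i\pi_i(\mu_i-\bar\mu)^2-4\bar av .$$

Consequently

$$E'(\bar as^2)=E'(\bar aLs+L^2\bar a)\le E'(2\bar a\bar eG+4v),$$

and so $\Lambda\le E_*(1-\bar e^2)+4E'v$.

Since $\mu_i\ge0$, we have $v\le\sum\mu_i^2\pi_i(1-\pi_i)$. The bounded function $f_i=(p_i/G)^{1/2}\zeta_i$ satisfies $f_i^2=\pi_i$ and $\partial f_i/\partial\zeta_i=(p_i/G)^{1/2}(1-\pi_i)$. Thus the identity $E(\partial f_i^3/\partial\zeta_i)=E(\zeta_if_i^3)$ reads

$$3E'\{\pi_i(1-\pi_i)\}=E'(\zeta_i^2\pi_i).$$

It follows that $3E'v\le E_*\sum e_i\pi_i^2$. Therefore

$$\Lambda\le E_*\Big\{1-\bar e^2+\frac43\,\bar e\max_i\pi_i\Big\}\le\max_t\Big(1-t^2+\frac43t\Big)=\frac{13}9 . \tag{2.4}$$

Together with (2.3), this proves the theorem. ∎

**REMARK 1.** For any weight $\lambda>0$, every estimator satisfies

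$$n(\lambda B+V)/\sigma^2\ge\min_{\gamma}\Big(\lambda r\gamma+\sum a_i^2\Big)-13/9 .$$

Thus the explicit matrix of Theorem 1 of [7], computed with $\lambda r$ in place of $r$, minimizes $\lambda B+V$ over all estimators to within $13\sigma^2/(9n)$.

**REMARK 2.** We do not claim that $13/9$ is the best constant, but it cannot be replaced by zero. Scale the data so that $\gamma C=1$, and let $\mathcal I=\{i:0<a_i<1\}$. Suppose that no $\gamma\omega_i$ equals 1, and that $a_je_j\ne a_le_l$ for some $j,l\in\mathcal I$.

Put $U=1-\sum_{\mathcal I}e_i^2\theta_i^2$. Let $\psi_i=Uc_i\theta_i/a_i$ on $\mathcal I$ and $\psi_i=0$ elsewhere. Then add $\kappa e_l\theta_j\theta_l^2$ to $\psi_j$ and subtract $\kappa e_j\theta_j^2\theta_l$ from $\psi_l$. Here

$$2c_j=1-\kappa a_l/e_j,\qquad 2c_l=1+\kappa a_j/e_l,\qquad 2c_i=1\ \text{ otherwise},$$

and $\kappa$ is chosen so that $\sum_{\mathcal I}c_i=-1$. Direct calculation gives $\sum a_i\,\partial\psi_i/\partial\theta_i=-1$, and $\sum e_i\theta_i\psi_i=O(U)$ on the ellipsoid.

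Add to $(a_iy_i)$ the unbiased polynomial estimator of $\eta\psi(\theta)$, with $\eta>0$ small. The squared bias is at most $1-cU+O(\eta U)+O(\eta^2)$ for some $c>0$, and hence at most $1+O(\eta^2)$. The variance is $\sigma^2(\sum a_i^2-2\eta)+O(\eta^2)$. Since $\sum a_i^2$ is locally Lipschitz in $\gamma$, this cubic estimator lies strictly below the curve of the linear family.

## 3. Exact solution for estimating $\sigma^2$

As in [7], we fix the ratio $r>0$. The parameter set is

$$\mathscr P=\Big\{(\theta,\sigma):\ \sigma>0,\ \sum\omega_i\theta_i^2\le r\sigma^2\Big\}.$$

For an estimator $T$, let $\operatorname{Var}_1T$ be its ordinary variance, and let

$$\operatorname{Var}_0T=\min_{c\in\mathbf R^n}\operatorname{Var}_1(T-c^Ty)=\operatorname{Var}_1T-\sigma^2|\nabla_\theta ET|^2 .$$

Define

$$K(T)=\sup_{\mathscr P}\sigma^{-4}(ET-\sigma^2)^2+\sup_{\mathscr P}\sigma^{-4}\operatorname{Var}_0T,$$

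and define $K^+(T)\ge K(T)$ in the same way with $\operatorname{Var}_1$. For symmetric $D$ we have $\operatorname{Var}_0(y^TDy)=2\sigma^4\operatorname{tr}D^2$. Hence, on quadratic forms, $K$ is the criterion of [3] and [7] divided by $\sigma^4$.

For $\beta>0$ put

$$d_i=\min(1,\beta\omega_i),\qquad q_\beta=\sum d_iy_i^2 .$$

The mean of $q_\beta$ equals $\sigma^2\sum d_i$ at $\theta=0$. On $\mathscr P$ it lies between this value and $\sigma^2(\sum d_i+\beta r)$. The next theorem compares $q_\beta$ with every estimator obeying such bounds.

**THEOREM 2.** *Let $T$ be an estimator such that, for some $0<l\le h$,*

$$E_{0,\sigma}T\ge l\sigma^2\ \text{ for all }\sigma,\qquad E_{\theta,\sigma}T\le h\sigma^2\ \text{ on }\mathscr P .$$

(a) *Then $h/l\ge1+r/\sum\omega_i$.*

(b) *Suppose that $l=\sum d_i$ and $h=\sum d_i+\beta r$, and let $\kappa\in\{0,1\}$. If $\operatorname{Var}_\kappa T\le\operatorname{Var}_\kappa q_\beta$ everywhere on $\mathscr P$, then $T=q_\beta$ almost everywhere.*

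**PROOF.** Write $u=\sigma^2$. Since $T$ is square integrable under $N(0,uI)$ for every $u$, its mean $m(\theta,u)$ is smooth on $\mathbf R^n\times(0,\infty)$. It satisfies the heat equation $\partial_um=\frac12\sum\partial_i^2m$, where $\partial_i=\partial/\partial\theta_i$.

(a) Let $\theta(t)$ be a standard Brownian motion started at 0, and let $u(t)=1-t$. Let $\tau$ be the first time at which $\sum\omega_i\theta_i^2=ru$. Then $\tau<1$ almost surely. Up to time $\tau$, the process $m(\theta(t),u(t))$ is a local martingale bounded above, and is therefore a submartingale. Thus

$$l\le m(0,1)\le h(1-E\tau).$$

Optional stopping gives $E\tau\sum\omega_i=r(1-E\tau)$, and (a) follows.

(b) Put $R=T-q_\beta$ and $F(\theta,u)=ER$. We have

$$E\{(y_i-\theta_i)R\}=u\,\partial_iF,\qquad E[\{(y_i-\theta_i)^2-u\}R]=u^2\partial_i^2F .$$

Expanding the variance of $q_\beta+R$ gives, for both values of $\kappa$,

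$$\operatorname{Var}_\kappa T-\operatorname{Var}_\kappa q_\beta=\operatorname{Var}_\kappa R+4\kappa u\sum d_i\theta_i\partial_iF+2u^2\sum d_i\partial_i^2F .$$

The left side is at most zero on $\mathscr P$. Since $F$ also satisfies the heat equation, we obtain there

$$\mathscr LF:=\frac12\sum(1-d_i)\partial_i^2F-\frac\kappa u\sum d_i\theta_i\partial_iF-\partial_uF\ \ge\ \frac{\operatorname{Var}_\kappa R}{4u^2}. \tag{3.1}$$

Because $d_i\le1$, the operator $\mathscr L$ generates a diffusion. For $0\le t<1$ it is given by

$$u(t)=1-t,\qquad d\theta_i=(1-d_i)^{1/2}dW_i-\kappa d_i\theta_i\,u^{-1}dt,\qquad\theta(0)=0,$$

with independent Brownian motions $W_i$. Let $\tau$ be the first $t<1$ at which $\sum\omega_i\theta_i^2=ru$, and let $\tau=1$ if there is none.

Coordinates with $d_i=1$ stay at zero, so $\sum d_i\theta_i^2=\beta\sum\omega_i\theta_i^2$ along the path. Up to time $\tau$, the upper bound on $ET$ therefore gives

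$$F\le\beta\Big(ru-\sum\omega_i\theta_i^2\Big).$$

In particular $F\le\beta r$ along the stopped path, and $F\le\beta r(1-t)$ at time $t\wedge\tau$. Apply Itô's formula with localizing stopping times. Remove these by Fatou's lemma for $F$ and by monotone convergence for the integral of $\mathscr LF\ge0$. For every $t<1$ this gives

$$F(0,1)+E\int_0^{t\wedge\tau}\mathscr LF\,dt'\le\beta r(1-t).$$

Now let $t\uparrow1$. We know that $F(0,1)\ge0$ and $\tau>0$. By (3.1), it follows that $F(0,1)=0$ and that $\operatorname{Var}_\kappa R=0$ at some parameter point.

Hence $R=c_0+c^Ty$ almost everywhere, with $c_0=F(0,1)=0$. If $\sum\omega_i\eta_i^2\le r$, the bound $F\le\beta ru$ at $\theta=u^{1/2}\eta$ gives $c^T\eta\le\beta ru^{1/2}$. Letting $u\to0$ shows that $c^T\eta\le0$ for all such $\eta$. Thus $c=0$. ∎

Theorem 2 reduces the minimization of $K$ over all estimators to the choice of $\beta$, which can be made explicitly.

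**THEOREM 3.** *Consider either of the following classes:*

(i) *all estimators with $E_{0,\sigma}T=\sigma^2$ for every $\sigma$, for which we put $(\lambda,\xi)=(r^2,0)$;*

(ii) *all estimators, for which we put $(\lambda,\xi)=(r^2/4,\ r/2)$.*

*Let $\nu$ be the largest $j\le n$ such that*

$$2\xi\omega_j+2\sum_{i\le j}\omega_i(\omega_j-\omega_i)\le\lambda,$$

*and let*

$$\beta_0=\frac{2\xi+2\sum_{i\le\nu}\omega_i}{\lambda+2\sum_{i\le\nu}\omega_i^2},\qquad N=n-\nu+\beta_0\Big(\xi+\sum_{i\le\nu}\omega_i\Big).$$

*Then the minimum of $K$ over the class is $2/N$. Up to null sets, it is attained only by $T=q_{\beta_0}/N$. For the ordinary variance, the infimum over the same class satisfies*

$$\frac2N\le\inf K^+\le\frac2N+\frac{4\beta_0r}{N^2}. \tag{3.2}$$

**PROOF.** The estimator $T_\beta=q_\beta/(\sum d_i+\xi\beta)$ belongs to the class. The bounds on the mean of $q_\beta$ give

$$K(T_\beta)\le\Psi(\beta):=\frac{\lambda\beta^2+2\sum d_i^2}{(\sum d_i+\xi\beta)^2}.$$

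Let $T$ be a member of the class with $b=\sup_{\mathscr P}|ET/\sigma^2-1|<\infty$. In case (i) take $(l,h)=(1,1+b)$. In case (ii) take $(l,h)=(1-b,1+b)$. In the latter case we may assume $b<1$, because otherwise $K(T)\ge1$, whereas $\Psi(\beta)<1$ for large $\beta$.

The continuous function $\beta r/\sum d_i$ takes every value in $[r/\sum\omega_i,\infty)$. By Theorem 2(a), we can therefore choose $\beta$ with $h/l=1+\beta r/\sum d_i$. In both cases this means that

$$b^2=\lambda\beta^2\Big/\Big(\sum d_i+\xi\beta\Big)^2 .$$

Apply Theorem 2(b), with $\kappa=0$, to $(\sum d_i+\xi\beta)T$. Since $\operatorname{Var}_0q_\beta=2\sigma^4\sum d_i^2$, we get $K(T)\ge\Psi(\beta)$, with strict inequality unless $T=T_\beta$.

To minimize $\Psi$, consider the equation

$$\lambda\beta=2\xi+2\sum\omega_i(1-\beta\omega_i)_+ . \tag{3.3}$$

Its left side increases from zero and its right side does not increase, so it has exactly one positive root. For $j\ge3$, the root is at most $1/\omega_j$ precisely when $j$ satisfies the inequality defining $\nu$. The root is therefore $\beta_0$.

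Put $d_i^0=\min(1,\beta_0\omega_i)$, so that $N=\sum d_i^0+\xi\beta_0$. By (3.3) and $\beta\omega_i\ge d_i$,

$$\lambda\beta\beta_0+2\sum d_id_i^0\ \ge\ 2\xi\beta+2\sum d_i(1-d_i^0)+2\sum d_id_i^0=2\Big(\sum d_i+\xi\beta\Big).$$

Equality holds at $\beta=\beta_0$, where both sides equal $2N$. The Cauchy–Schwarz inequality now gives $\Psi(\beta)\ge2/N=\Psi(\beta_0)$. Equality forces $(\beta,d)$ to be proportional to $(\beta_0,d^0)$, and then $T_\beta=T_{\beta_0}$.

Finally, (3.2) follows from $K\le K^+$ and from

$$\operatorname{Var}_1q_\beta-\operatorname{Var}_0q_\beta=4\sigma^2\sum d_i^2\theta_i^2\le4\beta r\sigma^4\quad\text{on }\mathscr P .\qquad∎$$

**REMARK 3.** In case (i), $\nu$ and $\beta_0$ are the constants $\nu_K$ and $\beta_0$ of [7]. Thus Theorem 3 of [7] holds with the same solution when its competitors are no longer required to be quadratic or non-negative, and the solution is unique. Theorem 2(a) is also sharp, since $\sum\omega_iy_i^2$ attains it. In particular, the smallest possible maximum relative bias of any estimator on $\mathscr P$ is exactly $r/(r+2\sum\omega_i)$.

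## 4. Asymptotic results

We now adopt the model for the eigenvalues used in [7], namely $\omega_j=\rho n^{-1}j^4$ for $3\le j\le n$. The constants $\rho$, $C$ and $r$ are fixed. Let $V^*(\delta)$ be the infimum of $V(\hat\theta)$ over all estimators with $B(\hat\theta)\le\delta$.

**THEOREM 4.** *Assume this form of the $\omega_j$, and put $z=\{C/(\rho\delta)\}^{1/4}$. If $z\to\infty$ with $z\le n$, then*

$$\frac8{15}z-\frac12-\frac{120}{169}+o(1)\ \le\ \frac{nV^*(\delta)}{\sigma^2}\ \le\ \frac8{15}z-\frac12+o(1).$$

**PROOF.** Take $\gamma=n\delta/C$ in Theorem 1, so that $a_j=(1-j^2/z^2)_+$ for $j\ge3$. The Euler–Maclaurin formula gives $\sum a_j^2=8z/15-1/2+o(1)$. This proves the upper bound.

In the proof of Theorem 1, replace $\omega_j$ by $\rho j^4/n$ for $j=1,2$. This changes $\sum a_j^2$ by $o(1)$. The ratio $G/z$ tends in mean square to a positive constant, so $G^{1/2}/EG^{1/2}\to1$ in mean. In probability, $\max\pi_i\to0$ and

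$$\bar e\to\frac{\int_0^1(1-t^2)^2t^8\,dt}{\int_0^1(1-t^2)^2t^6\,dt}=\frac7{13}.$$

The first inequality in (2.4) then gives $\Lambda\le120/169+o(1)$, and (2.3) gives the lower bound. ∎

Derumigny and Schmidt-Hieber [6] proved a lower bound of order $1/n$ for $B^{1/4}V$ in the white noise model. In the present model, Theorem 4 shows that the sharp constant is $\frac8{15}\sigma^2(C/\rho)^{1/4}$. It also shows that nonlinear estimators eventually save less than the variance of one coordinate.

For $\sigma^2$, the bounds (3.2) are close enough to determine the second order term with the ordinary variance.

**THEOREM 5.** *Assume the same form of the $\omega_j$, and put $w=\{45r^2n^2/(8\rho^2)\}^{1/9}$. As $n\to\infty$,*

$$\inf K^+=\frac2n\Big\{1+\frac{4cw}{5n}+O\Big(\frac{w^{1/2}}n\Big)\Big\},$$

*where $c=1$ for class* (i) *of Theorem 3 and $c=4^{-1/9}$ for class* (ii). *The same expansion holds for $\min K$ and for $K^+(q_{\beta_0}/N)$.*

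**PROOF.** Write $\beta=n/(\rho z^4)$, so that $r^2\beta^2=\frac8{45}w^9z^{-8}$. For $z$ of the order of $w$, comparison of sums with integrals gives

$$\sum d_i=n-\frac45z+O(1),\qquad\sum d_i(1-d_i)=\frac4{45}z+O(1),$$

and $r\beta=O(w^{1/2})$. After multiplication by $\beta$, equation (3.3) becomes

$$(cw)^9z^{-8}=z+O(w^{1/2}).$$

Its unique root therefore satisfies $z=cw+O(w^{1/2})$. Hence $N=n-\frac45cw+O(w^{1/2})$ and $\beta_0r=O(w^{1/2})$. The assertions follow from Theorem 3 and its proof. ∎

For the quadratic forms of [3], the second order term of $\min K$ is due to Carter, Eagleson and Silverman [4]. The relative order $n^{-7/9}$ also appears in Hall and Marron [9]. Theorem 5 shows that, under $K$ or $K^+$, no estimator unbiased at $g=0$ improves that term. Dropping the unbiasedness condition multiplies it by exactly $4^{-1/9}$.
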